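# THE EXCITATION LIMIT OF STOCHASTIC GRADIENT ALGORITHMS WITH REGRESSOR-BASED GAINS OF SUBPOLYNOMIAL CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

Let an unknown $d\times m$ matrix $\theta$, $d\ge2$, be observed through the stochastic system

$$y_{n+1}=\theta^T\varphi_n+w_{n+1},\qquad n\ge1. \tag{1}$$

The regressor $\varphi_n$ may contain past inputs and outputs. Put

$$S_n=\sum_{i=1}^n\varphi_i\varphi_i^T,\qquad r_n=1+\operatorname{tr}S_n,\qquad \kappa_n=\lambda_{\max}(S_n)/\lambda_{\min}(S_n),$$

with $S_0=0$, and $\kappa_n=\infty$ if $S_n$ is singular. Both $\varphi_n$ and $w_n$ are adapted to a filtration $\{\mathscr F_n\}$, and

$$E(w_{n+1}\mid\mathscr F_n)=0,\qquad E(\|w_{n+1}\|^2\mid\mathscr F_n)\le C_0r_n^{\varepsilon} \tag{2}$$

for a given $\varepsilon\in[0,1)$ and some constant $C_0$. From a deterministic initial value $\theta_1$, estimates are computed by

$$\theta_{n+1}=\theta_n+P_n\varphi_n(y_{n+1}^T-\varphi_n^T\theta_n), \tag{3}$$

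where the gain $P_n$ is symmetric and positive semidefinite. Write $L_n=P_n\varphi_n$, $\mu_n=\varphi_n^TL_n$, and

$$\Psi(n+1,i)=(I-L_n\varphi_n^T)\Psi(n,i),\qquad\Psi(i,i)=I.$$

The error $\tilde\theta_n=\theta-\theta_n$ is then

$$\tilde\theta_n=\Psi(n,1)\tilde\theta_1-\sum_{j=1}^{n-1}\Psi(n,j+1)L_jw_{j+1}^T. \tag{4}$$

The classical stochastic gradient algorithm has $P_n=I/r_n$. For this gain, strong consistency from all initial values is equivalent to $\Psi(n,1)\to0$ [1, Theorem 1]. Two earlier results show how much excitation this takes.

**Theorem 1** (Yao and Zhang [4]). *Let $P_n=I/r_n$. If $r_n\to\infty$, $r_n=O(r_{n-1})$ and $\kappa_n=O((\log r_n)^\alpha)$ with $0\le\alpha<1$, then $\Psi(n,1)\to0$.*

The exponent $1/4$ had been reached by Chen and Guo [2], and $1/3$ by Guo [3].

**Theorem 2** (Chen and Guo [1, Theorem 3]). *Let $P_n=I/r_n$ and $\delta>0$. Some regressor sequence has $\kappa_n=O((\log r_n)^{1+\delta})$ and $\Psi(n,1)\not\to0$.*

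Theorem 2 concerns a single gain, and Remark 1 of [1] leaves room for other algorithms. Least squares does tolerate far weaker excitation [5], but its gain is about as ill-conditioned as $S_n$. This raises two questions. Can a better choice of scalar step sizes overcome the logarithmic limit? If not, how far from scalar must the gain be? We answer both with one integral test.

Fix a Borel function $K:[0,\infty)\to[1,\infty)$. A *$K$-rule* is a sequence of Borel maps $P_n=P_n(\varphi_1,\dots,\varphi_n)$ that always satisfy

$$P_n=P_n^T\ge0,\qquad\lambda_{\max}(P_n)\le K(\log r_n)\,\lambda_{\min}(P_n). \tag{5}$$

The size of $P_n$ is unrestricted. Thus $K\equiv1$ gives all nonnegative scalar step sizes computed from the regressors. Set

$$h(t)=\frac{K(t)-1}{2\sqrt{K(t)}},\qquad h_n=h(\log r_n).$$

We assume throughout that for every $\zeta>0$ there is a constant $C_\zeta$ with

$$h(t)\le C_\zeta e^{\zeta(t-s)}h(s),\qquad t\ge s\ge0. \tag{6}$$

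This holds for every nonincreasing $K$, and for $K(t)=(2+t)^b$ with $b>0$.

For a nondecreasing function $g:[0,\infty)\to[1,\infty)$, consider the excitation condition

$$r_n\to\infty,\qquad r_n=O(r_{n-1}),\qquad\kappa_n=O(g(\log r_n)), \tag{7}$$

and the integral

$$J=\int_0^\infty\left(\frac1{g(t)}+\frac{h(t)}{\sqrt{g(t)}}\right)dt .$$

**Theorem 3.** *Under (6), the following are equivalent.*

(a) *$J=\infty$.*

(b) *There is a $K$-rule such that, for every system (1)–(2) and every $\theta_1$, we have $\theta_n\to\theta$ almost surely on the event (7).*

For $\kappa_n=O((\log r_n)^\alpha)$ this gives the following limits, endpoints included. Here $b>0$.

| Bound on the condition number of $P_n$ | A consistent rule exists exactly when |
|---|---|
| $1$ (scalar gains) | $\alpha\le1$ |
| $1+(1+\log r_n)^{-b}$ | $\alpha\le\max(1,\,2-2b)$ |
| any constant greater than $1$ | $\alpha\le2$ |
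| $(2+\log r_n)^b$ | $\alpha\le2+b$ |

So no scalar rule improves the exponent in Theorem 2. Allowing any fixed departure from scalar gains, however small, doubles the exponent, and a larger fixed departure gains nothing more.

Theorem 3 follows from Theorem 4(ii) and Theorem 5 below. We begin with the negative result.

**Theorem 4.** *Assume (6) and $J<\infty$.*

(i) *Let $K$ be nonincreasing, let $0<\eta\le1$, and let $f$ be a unit vector. There is a deterministic sequence satisfying (7), with $1\le\|\varphi_n\|^2\le2$, such that*

$$\|\Psi(n,1)x\|\ge\tfrac12\|x\|\qquad\text{for all }n\ge1\text{ and all }x\perp f,$$

*simultaneously for all sequences $\{P_n\}$ that satisfy (5) and $\mu_n\le2-\eta$.*

(ii) *For every $K$-rule there is a deterministic sequence satisfying (7), with $1\le\|\varphi_n\|^2\le2$, that has the following property. If the $w_n$ are independent $N(0,I)$ vectors, then for every $\theta$ and Lebesgue-almost every $\theta_1$, the estimates do not converge to $\theta$ even in probability. If $K$ is nonincreasing, one sequence serves for all $K$-rules.*

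Theorem 2 follows from (i) with $K\equiv1$, $\eta=1$, $P_n=I/r_n$ and $g(t)=(1+t)^{1+\delta}$. The gains in (i) may be chosen with knowledge of the whole future.

We need two lemmas. The first is a form of the classical Kantorovich inequality and its sharpness.

**Lemma 1.** *Let $\varphi\ne0$, let $K\ge1$ be a number, and put $h=(K-1)/(2\sqrt K)$. For a vector $L$, write $\mu=\varphi^TL$ and $L^\perp=L-\mu\varphi/\|\varphi\|^2$. Then $L=P\varphi$ for some symmetric $P\ge0$ with $\lambda_{\max}(P)\le K\lambda_{\min}(P)$ if and only if*

$$\mu\ge0\quad\text{and}\quad\|\varphi\|\,\|L^\perp\|\le h\mu. \tag{8}$$

*The matrix $P$ can be chosen as a Borel function of $(\varphi,L)$.*

*Proof.* Let $a=\varphi/\|\varphi\|$. Given $P$, put $\lambda=\lambda_{\min}(P)$. Since $(P-\lambda I)(K\lambda I-P)\ge0$,

$$\|Pa\|^2\le(1+K)\lambda\,a^TPa-K\lambda^2\le\frac{(1+K)^2}{4K}(a^TPa)^2=(1+h^2)(a^TPa)^2.$$

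This gives (8).

Conversely, assume (8). If $\mu=0$, then $L=0$ and we take $P=0$. Otherwise put $b=\|\varphi\|L^\perp/\mu$, $t=\|b\|\le h$, and

$$P=\mu\|\varphi\|^{-2}(I+ab^T+ba^T+2bb^T).$$

Then $P\varphi=L$. The extreme eigenvalues of the matrix in parentheses are $1+t^2\pm t\sqrt{1+t^2}$. They are positive, and their ratio is $(\sqrt{1+t^2}+t)^2\le(\sqrt{1+h^2}+h)^2=K$. ∎

Successive orthogonal projections onto nearby hyperplanes shorten a vector only by the square of the angle between them. This is familiar from the study of products of projections, for example [6]. The next lemma is a version for arbitrary gains.

**Lemma 2.** *Let $f$ be a unit vector, and let $\varphi_n=f+b_n$ with $b_n\perp f$ for $p\le n<q\le\infty$. Put $b_{p-1}=0$. Suppose that on this range (5) holds, $\mu_n\le2-\eta$ with $0<\eta\le1$, and $\nu_n\ge\|b_n\|+h_n$ for a nonincreasing sequence $\{\nu_n\}$. If*

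$$D:=\frac2\eta\sum_{p\le n<q}\nu_n\|b_n-b_{n-1}\|\le\frac12,$$

*then $\|\Psi(n,p)x\|\ge(1-2D)\|x\|$ for all $x\perp f$ and all finite $n$ with $p\le n\le q$.*

*Proof.* Put $\Pi=I-ff^T$, $x_n=\Psi(n,p)x$, and

$$\rho_n=|\varphi_n^Tx_n|,\qquad\rho_n'=|\varphi_n^Tx_{n+1}|=|1-\mu_n|\rho_n,\qquad\rho'_{p-1}=0.$$

Lemma 1 and $\|\varphi_n\|\ge1$ give $\|\Pi L_n\|\le\nu_n\mu_n$. Also $1-|1-\mu_n|=\min(\mu_n,2-\mu_n)\ge\eta\mu_n/2$. Hence

$$\|\Pi x_{n+1}-\Pi x_n\|\le\nu_n\mu_n\rho_n\le\frac2\eta\nu_n(\rho_n-\rho_n').$$

Moreover $\rho_n\le\rho'_{n-1}+\|b_n-b_{n-1}\|\,\|\Pi x_n\|$, where for $n=p$ we use $x\perp f$. Because $\nu_n$ is nonincreasing, for $p\le l<q$ we obtain

$$\|\Pi x_{l+1}-x\|\le\frac2\eta\sum_{n=p}^l\nu_n(\rho_n-\rho'_n)\le\frac2\eta\sum_{n=p}^l\nu_n(\rho_n-\rho'_{n-1})\le D\max_{p\le n\le l}\|\Pi x_n\|.$$

By induction $\|\Pi x_n\|\le2\|x\|$. Therefore $\|\Pi x_n-x\|\le2D\|x\|$, which proves the lemma. ∎

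*Proof of Theorem 4.* For part (ii) take $\eta=1$. For $k\ge0$ and a number $\sigma\in(0,1]$, define

$$t_k=k\log2,\qquad\gamma_k=\frac\sigma{\sqrt{g(t_k)}},\qquad H_k=\sup_{t_k\le t\le t_k+\log(4d)}h(t),\qquad D_k=\frac{4d}\eta\gamma_k(\gamma_k+H_k).$$

If $k\ge1$ and $s\in[t_{k-1},t_k]$, then $g(s)\le g(t_k)$, and $H_k\le Ch(s)$ by (6). Thus

$$D_k\le C\sigma\int_{t_{k-1}}^{t_k}\left(\frac1g+\frac h{\sqrt g}\right)dt,$$

with $C$ independent of $k$ and $\sigma$. Also $D_0=O(\sigma)$. Since $J<\infty$, we can fix $\sigma$ so that

$$\sum_{k\ge0}D_k\le\frac14. \tag{9}$$

Let $p_k=d(2^k-1)+1$, and call the times $p_k\le n<p_{k+1}$ stage $k$. Given an orthonormal basis $f_1,\dots,f_d$, which may depend on $k$, stage $k$ uses the regressors

$$f_1+\gamma_kf_2,\quad\dots,\quad f_1+\gamma_kf_d,\quad f_1 \tag{10}$$

in this order, each for $2^k$ consecutive steps. Then $1\le\|\varphi_n\|^2\le2$. During stage $k$ we have $2^k\le r_n\le4d\,2^k$, and so $h_n\le H_k$.

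We check (7) for any choice of the bases. If $z$ has coordinates $z_j$ in the basis of stage $k$, then $\gamma_k^2z_j^2\le2(z_1+\gamma_kz_j)^2+2z_1^2$. Consequently

$$\gamma_k^2\|z\|^2\le2d\Big(z_1^2+\sum_{j=2}^d(z_1+\gamma_kz_j)^2\Big).$$

Stage $k$ therefore adds at least $2^k\gamma_k^2I/(2d)$ to $S_n$. Throughout stage $k+1$,

$$\kappa_n\le16d^2/\gamma_k^2\le16d^2\sigma^{-2}g(\log r_n).$$

The other two conditions in (7) follow from $1\le\|\varphi_n\|^2\le2$.

In (10), the vector $b_n=\varphi_n-f_1$ leaves $0$ and returns to $0$, with total variation at most $2d\gamma_k$. With $\nu_n=\gamma_k+H_k$, stage $k$ thus contributes at most $D_k$ to the quantity $D$ of Lemma 2.

If $K$ is nonincreasing, so is $\gamma_k+H_k$. Use one basis with $f_1=f$ for all stages. Lemma 2 and (9) prove (i).

For (ii), we first arrange that

$$\mu_n>1\text{ infinitely often,}\quad\text{or}\quad\Psi(n,p)\not\to0\text{ for some }p. \tag{11}$$

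For nonincreasing $K$, the sequence from (i) has this property for every rule. Indeed, if $\mu_n\le1$ for all $n\ge p_k$, Lemma 2 applies with $p=p_k$.

For general $K$, we choose the bases recursively, starting from any vector $x^{(0)}\ne0$. In stage $k$, take $f_1\perp x^{(k)}$. The regressors of that stage are now fixed, and so are the gains that the rule assigns to them. If $\mu_n\le1$ throughout the stage, put $x^{(k+1)}=\Psi(p_{k+1},p_k)x^{(k)}$. Otherwise put $x^{(k+1)}=x^{(k)}$. By Lemma 2, in either case $\|x^{(k+1)}\|\ge(1-2D_k)\|x^{(k)}\|$. By (9), $\|x^{(k)}\|\ge\|x^{(0)}\|/2$ for all $k$, and (11) follows.

All the $L_n$ are deterministic, so the error (4) is Gaussian. It tends to zero in probability if and only if its mean and covariance tend to zero, that is,

$$\Psi(n,1)\tilde\theta_1\to0\quad\text{and}\quad\sum_{j<n}\|\Psi(n,j+1)L_j\|^2\to0. \tag{12}$$

The set of $\tilde\theta_1$ satisfying (12) is empty or a linear subspace. Suppose it has positive measure. Then it is the whole space, so $\Psi(n,1)\to0$. The term $j=n-1$ in (12) shows that $L_n\to0$, hence $\mu_n\to0$. For every fixed $p$, (12) also gives

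$$\Psi(n,p)=\Psi(n,1)+\sum_{j<p}\Psi(n,j+1)L_j\varphi_j^T\longrightarrow0.$$

This contradicts (11). ∎

We now construct a rule that attains the limit. Put

$$\beta=\frac{1+\varepsilon}2,\qquad c=\frac{1-\varepsilon}{16d},\qquad R_n=S_n+r_n^\beta I,\qquad\ell_n=c\,\varphi_n^TR_n^{-1}\varphi_n\in[0,c].$$

Let $a_n=\varphi_n/\|\varphi_n\|$. Starting from $U_1=N_1=I$, define

$$U_{n+1}=(I-\ell_na_na_n^T)U_n,\qquad z_n=U_n^Ta_n,\qquad N_{n+1}^{-1}=N_n^{-1}+\omega_nz_nz_n^T, \tag{13}$$

where $\omega_n\ge0$ solves

$$\omega_n\big(\|N_{n+1}z_n\|+r_n^{-c}\big)=h_n\ell_n. \tag{14}$$

Since $N_{n+1}z_n=N_nz_n/(1+\omega_nz_n^TN_nz_n)$, the left side of (14) increases continuously and strictly from $0$ to $\infty$ with $\omega_n$. So $\omega_n$ is unique and is a Borel function of $\varphi_1,\dots,\varphi_n$. Finally, set

$$L_n=\frac{\ell_na_n+\omega_nU_{n+1}N_{n+1}z_n}{\|\varphi_n\|}. \tag{15}$$

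When $\varphi_n=0$, take $a_n=L_n=0$ and $P_n=0$.

Several ingredients have predecessors. The numbers $\ell_n/c$ are online ridge leverage scores [7], and the determinant bound on their sum is standard [5, 7]. Using the transition matrix of one estimator to drive a second is an idea from the interlaced estimators of Wang, Ortega and their coauthors [8]. The recursion for $N_n$ is that of weighted least squares; compare [9]. The choice specific to our problem is (14). It enforces (5), and it will turn two square-summability estimates into a bound on the first powers of the residuals.

**Theorem 5.** *Assume (6). Formulas (13)–(15) define a $K$-rule, independent of $g$, with $0\le\mu_n<1$. For every system (1)–(2) and every $\theta_1$,*

$$\|\theta_n-\theta\|=O(\|\Psi(n,1)\|)\quad\text{a.s.} \tag{16}$$

*If $J=\infty$, then $\Psi(n,1)\to0$ for every regressor sequence satisfying (7).*

*Proof.* We first check (5). Note that $\|U_n\|\le1$ and $a_n^TU_{n+1}=(1-\ell_n)z_n^T$. Therefore

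$$\mu_n=\ell_n+(1-\ell_n)\,\omega_nz_n^TN_{n+1}z_n\in[\ell_n,1).$$

By (14),

$$\|\varphi_n\|\,\|L_n^\perp\|\le\omega_n\|N_{n+1}z_n\|\le h_n\ell_n\le h_n\mu_n,$$

so Lemma 1 supplies $P_n$. Furthermore,

$$(I-L_n\varphi_n^T)U_nN_n=U_{n+1}(I-\omega_nN_{n+1}z_nz_n^T)N_n=U_{n+1}N_{n+1},$$

and hence

$$\Psi(n,1)=U_nN_n. \tag{17}$$

Next we treat the noise. In this part all constants are deterministic. Since $R_n-\varphi_n\varphi_n^T\ge R_{n-1}$,

$$\varphi_n^TR_n^{-1}\varphi_n=1-\frac{\det(R_n-\varphi_n\varphi_n^T)}{\det R_n}\le\log\frac{\det R_n}{\det R_{n-1}}.$$

It follows that

$$\sum_{i\le n}\ell_i\le cd\log(2r_n),\qquad\sum_{n\ge1}\ell_nr_n^{-s}\le C(s)<\infty\quad(s>0). \tag{18}$$

The second bound follows from the first by grouping the terms with $k\le\log r_n<k+1$.

By (6), $h_n=O(r_n^\zeta)$ for every $\zeta>0$. By (14), $\omega_n\le h_n\ell_nr_n^c$. Together with (18) and $\ell_n\le1/2$, these give

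$$\|U_{n+1}^{-1}\|\le\prod_{i\le n}(1-\ell_i)^{-1}\le(2r_n)^{2cd},\qquad\|N_{n+1}^{-1}\|\le1+\sum_{i\le n}\omega_i\le Cr_n^{2c}.$$

For $\varphi_n\neq0$ we also have

$$\|L_n\|^2\le(1+h_n)^2\ell_n^2/\|\varphi_n\|^2\le C\ell_nr_n^{c-\beta}.$$

The vector $G_n=\Psi(n+1,1)^{-1}L_n$ is $\mathscr F_n$-measurable. Since $d\ge2$ and $\beta=\varepsilon+8cd$,

$$\|G_n\|^2\le C\ell_nr_n^{6cd+c-\beta}\le C\ell_nr_n^{-\varepsilon-3c}. \tag{19}$$

By (2), (18) and (19), the martingale $\sum_{j<n}G_jw_{j+1}^T$ is bounded in $L^2$, so it converges almost surely. Equation (4) reads

$$\tilde\theta_n=\Psi(n,1)\Big(\tilde\theta_1-\sum_{j<n}G_jw_{j+1}^T\Big),$$

which proves (16).

For the last assertion, fix a sequence satisfying (7) and suppose that $\Psi(n,1)\not\to0$. We shall show that $J<\infty$. Constants may now depend on the sequence.

The matrices $N_n$ decrease to a limit $N_\infty\ge0$, and $U_nN_\infty\not\to0$ by (17). Choose $v=N_\infty q$ such that $x_n=U_nv\not\to0$, and put

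$$\rho_n=|a_n^Tx_n|=|z_n^Tv|.$$

From $\|x_n\|^2-\|x_{n+1}\|^2=\ell_n(2-\ell_n)\rho_n^2$ we get

$$\inf_n\|x_n\|>0,\qquad\sum_n\ell_n\rho_n^2<\infty. \tag{20}$$

Since $N_\infty\le N_n$, we have $v^TN_n^{-1}v\le q^TN_\infty q$. By (13), this implies $\sum\omega_n\rho_n^2<\infty$. Also

$$\operatorname{tr}(N_n-N_{n+1})=\omega_n(1+\omega_nz_n^TN_nz_n)\|N_{n+1}z_n\|^2,$$

so $\sum\omega_n\|N_{n+1}z_n\|^2\le d$. By (14) and (18), $\sum\omega_nr_n^{-2c}\le\sum h_n\ell_nr_n^{-c}<\infty$. Equation (14) and the Cauchy–Schwarz inequality now yield

$$\sum_nh_n\ell_n\rho_n=\sum_n\omega_n\big(\|N_{n+1}z_n\|+r_n^{-c}\big)\rho_n<\infty. \tag{21}$$

We next show that excitation forces $x_n$ to keep moving. As in [2, 4], we divide time according to the size of $r_n$. For $k\ge0$, let $T_k=e^{k+1}$, let $n_k$ be the last $n\ge0$ with $r_n<T_k$, and put $n_{-1}=0$. The window $I_k=\{n:n_{k-1}<n\le n_k\}$ may be empty. Define nonnegative numbers by

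$$V_k=\sum_{n\in I_k}\ell_n\rho_n,\qquad Q_k^2=\frac1{T_k}\sum_{n\in I_k}\|\varphi_n\|^2\rho_n^2,\qquad u_k^2=\frac1{T_k}\sum_{i\le n_k}(\varphi_i^Tx_{n_k+1})^2,$$

with $u_{-1}=0$.

Because $\|x_{n+1}-x_n\|=\ell_n\rho_n$, the points $x_n$ with $n_{k-1}<n\le n_k+1$ lie within $V_k$ of one another. In the sum defining $u_k$, replace $x_{n_k+1}$ by $x_{n_{k-1}+1}$ when $i\le n_{k-1}$, and by $x_i$ when $i\in I_k$. Minkowski's inequality gives

$$u_k\le e^{-1/2}u_{k-1}+Q_k+V_k. \tag{22}$$

Put $s_k=\|v\|T_k^{(\beta-1)/2}$ and $B_k=u_k+V_k+s_k$. For $n\in I_k$,

$$x_n^TR_nx_n\le T_k(u_k+V_k)^2+T_k^\beta\|v\|^2\le T_kB_k^2,$$

and so

$$\|\varphi_n\|^2\rho_n^2\le(\varphi_n^TR_n^{-1}\varphi_n)(x_n^TR_nx_n)\le c^{-1}\ell_nT_kB_k^2.$$

By this bound, the indices with $\rho_n>B_k/8$ contribute at most $8B_kV_k/c$ to $Q_k^2$. The other indices contribute at most $B_k^2/64$, since $\sum_{n\in I_k}\|\varphi_n\|^2\le T_k$. Hence $Q_k\le B_k/8+32V_k/c$. Substituting in (22) and using $\frac87e^{-1/2}<\frac34$, we find

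$$u_k\le\tfrac34u_{k-1}+C(V_k+s_k). \tag{23}$$

Since $r_{n_k+1}\ge T_k$, condition (7) gives $r_{n_k}\ge T_k/C$. For large $k$ it then gives

$$\lambda_{\min}(S_{n_k})\ge\frac{r_{n_k}-1}{d\,\kappa_{n_k}}\ge\frac{T_k}{Cg(k+1)}.$$

Combining this with (20) and (23), we obtain for large $k$

$$\frac1{\sqrt{g(k+1)}}\le Cu_k\le C\sum_{j=0}^k\left(\tfrac34\right)^{k-j}(V_j+s_j). \tag{24}$$

We use (24) to bound both parts of $J$. Choose $\zeta>0$ with $\frac34e^\zeta<1$ and $\zeta<(1-\beta)/2$. Let $t\in[k+1,k+2]$ and $j\le k$. By (6), $h(t)\le Ce^{\zeta k}$, and $h(t)\le Ce^{\zeta(k-j)}h_n$ for $n\in I_j$. Therefore, for large $k$,

$$\int_{k+1}^{k+2}\frac{h}{\sqrt g}\,dt\le C\sum_{j=0}^k\left(\tfrac34e^\zeta\right)^{k-j}\Big(\sum_{n\in I_j}h_n\ell_n\rho_n+e^{\zeta j}s_j\Big).$$

The right side is summable in $k$ by (21). Since $h$ is locally bounded, $\int_0^\infty h/\sqrt g\,dt<\infty$.

For the other part, put

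$$A_j=1+\sum_{n\in I_j}\ell_n,\qquad W_j=s_j^2+\sum_{n\in I_j}\ell_n\rho_n^2,\qquad\bar A_k=\sum_{j=0}^k\left(\tfrac34\right)^{k-j}A_j.$$

Then $(V_j+s_j)^2\le A_jW_j$, and $\sum W_j<\infty$ by (20). The Cauchy–Schwarz inequality applied to (24) gives

$$\frac1{g(k+1)}\le C\bar A_k\sum_{j=0}^k\left(\tfrac34\right)^{k-j}W_j,\qquad\text{so}\qquad\sum_k\frac1{\bar A_k\,g(k+1)}<\infty.$$

By (18), $\sum_{k<2l}\bar A_k\le Cl$ for $l\ge1$. By Cauchy–Schwarz again, $\sum_{l\le k<2l}1/\bar A_k\ge l/C$. As $g$ is nondecreasing,

$$\frac l{g(2l)}\le C\sum_{l\le k<2l}\frac1{\bar A_k\,g(k+1)}.$$

Summing over $l=1,2,4,\dots$ shows that $\int_0^\infty dt/g<\infty$. Thus $J<\infty$. This proves Theorem 5, and with it Theorem 3. ∎

**Remark 1.** A $K$-rule depends only on the regressors, but Theorem 4(i) makes no assumption on how the gains are produced. Take $w_n\equiv0$ and an initial error whose columns are orthogonal to $f$. Then at least half of the error persists under any line search or adaptive preconditioner that satisfies (5) with $K$ nonincreasing, and $\mu_n\le2-\eta$.

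**Remark 2.** Theorem 5 remains true if (1) contains a further disturbance $\Delta_{n+1}$ with $\sum_{i\le n}\|\Delta_{i+1}\|^2=O(r_n^\varepsilon)$ a.s. In that case $\sum\|\Delta_{n+1}\|^2r_n^{-\varepsilon-c}<\infty$, so (18) and (19) give $\sum\|G_n\|\,\|\Delta_{n+1}\|<\infty$. This covers moving-average noise, provided the regressor uses adapted noise estimates whose cumulative squared error is $O(r_n^\varepsilon)$.

**Remark 3.** The rule (13)–(15) costs $O(d^2)$ operations per step, as least squares does. Its purpose is to show that Theorem 4 is sharp. For $K\equiv1$ it reduces to the scalar gain $\ell_n/\|\varphi_n\|^2$, which differs from $1/r_n$.

**Remark 4.** The proof of Theorem 4 uses (6) for only one value of $\zeta$, so it also applies to $K(t)=2e^{bt}$ with $b>0$. Hence, for $\delta>0$, no regressor-based rule whose gains have condition number at most $2r_n^b$ is consistent for all data with $\kappa_n=O(r_n^b(\log r_n)^{2+\delta})$. We have not proved a matching positive result in this polynomial range.
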